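# Global Maximum Likelihood Estimation from Unlabeled Binary Quantized Samples in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint maximum likelihood (ML) estimation of a signal amplitude and a permutation of $K$ time indexes, from the outputs of $N$ binary quantizers, is considered. Wang *et al.* solved this problem efficiently when the signal shape and the thresholds obey an affine relation. That condition is removed here. First, for arbitrary bounded shapes and thresholds, log-concave noise and any binary channel, the global maximum of the log-likelihood is found to within $\epsilon$ in time almost linear in $NK/\epsilon$. For Gaussian noise, $B$ bits of accuracy are obtained from the row counts in time $K^{4/3}\min(N,K)^{2/3}B^{O(1)}$. The worst-case exponent 2 in this bound is optimal under the Orthogonal Vectors Hypothesis.

Furthermore, the unidentifiable models are characterized. Under explicit nondegeneracy conditions, the joint ML estimator is shown to recover the permutation with asymptotically the same probability as the best rule that knows the amplitude. Sharp recovery thresholds follow for ramp and random signals.

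## I. Introduction

Sensor data may reach a fusion center without usable time stamps, for instance after a timing attack. In [1], a signal of known shape $\mathbf h$ and unknown amplitude $\theta$ is observed in this way through binary quantizers with thresholds $\boldsymbol\tau$. Proposition 2 of [1] reduces joint ML estimation to at most two sorts and two scalar maximizations, provided that the points $(h_i,\tau_i)$ lie on a line. Other designs are treated by alternating maximization, with no global guarantee. When the channel flips bits, even the scalar maximizations have only a local guarantee. An unidentifiable family and an approximate recovery probability for known $\theta$ are also given in [1].

Most related work concerns unquantized linear models. In [2], least squares with shuffled data is solved by sorting for one coefficient and is shown to be NP-hard in general. In [3], an approximation scheme is given for fixed dimension. In [4], the exact recovery threshold for Gaussian designs is located at a signal-to-noise ratio of $K^{4+o(1)}$; see also [5] for geometric matching. In [6], separation rates are derived for matching under an unknown scalar affine map. Unlabeled detection over finite alphabets is studied in [7]. In [8], a sweep algorithm and a quadratic conditional lower bound are obtained for the earth mover's distance under translation. Propositions 2 and 3 below follow that pattern for a different objective.

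Two elementary methods already apply to the model of [1]. Sorting at every point of a grid, in the spirit of [3], [4], costs about $K\sqrt{NK/\epsilon}$. This is superlinear in the data when $N\ll K$, and exponential in the number of accurate digits. Enumerating the $O(K^2)$ possible orders costs at least $K^3$ if done directly, and leaves possibly nonconcave subproblems when bits are flipped.

The contributions of this paper are as follows. First, the affine condition is removed, with a running time almost linear in the number of received bits (Proposition 1). Second, high accuracy is obtained for every channel, with a matching conditional lower bound at $N=K$ (Propositions 2 and 3). Third, identifiability is characterized (Proposition 4), and the recovery approximations of [1] are replaced by limit theorems that also hold for unknown $\theta$ (Propositions 5 and 6).

Section II states the model and Section III collects the tools. Sections IV and V treat estimation and detection. Section VI evaluates two examples, and Section VII concludes.

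*Notation:* The entries of $\mathbf x$ in increasing order are $x_{(1)},\dots,x_{(K)}$, and they form the vector $\mathbf x^\uparrow$. The norm is Euclidean, $x_+=\max(x,0)$, and logarithms are natural. The standard Gaussian CDF and density are $\Phi$ and $\varphi$. Positive constants $c,C$ may change from line to line. True parameters carry the subscript 0.

## II. Problem Setup

At time $i\le K$, quantizer $j\le N$ reports whether $h_i\theta+w_{ij}>\tau_i$, where $\theta\in[-\Delta,\Delta]$. The noise is i.i.d. with log-concave density $f$ and CDF $F$, scaled to unit variance. The channel flips a 0 with probability $q_0$ and a 1 with probability $q_1$. Put $r=1-q_0-q_1$. The case $r=0$ is trivial, and complementing all bits changes the sign of $r$, so we take $r>0$.

The numbers $n_i$ of ones in the rows are independent, with
$$n_i\sim\mathrm{Bin}\big(N,g(x_i(\theta))\big),\qquad x_i(\theta)=h_i\theta-\tau_i,\qquad g=q_0+rF .$$
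The rows are received after an unknown permutation $\boldsymbol\Pi$. Except in Proposition 2, we assume:

**(A)** $|h_i|\Delta+|\tau_i|\le X$ for all $i$, where $[-X,X]$ is a fixed interval in the interior of the support of $f$.

Constants may depend on $X,f,q_0,q_1$, but not on $N,K,\mathbf h,\boldsymbol\tau$.

## III. Preliminaries

### A. Profile likelihood

Let $a=\log g$, $b=\log(1-g)$ and $s=a-b$. Since $s$ is increasing, the best permutation for a given $\theta$ matches sorted counts to sorted $x_i(\theta)$ [1, Prop. 1]. The resulting log-likelihood is
$$L(\theta)=\sum_{k=1}^K\big[n_{(k)}a(x_{(k)}(\theta))+(N-n_{(k)})\,b(x_{(k)}(\theta))\big].$$
We call $\hat\theta$, together with its sorting permutation, an *$\epsilon$-ML estimate* if $L(\hat\theta)\ge\max L-\epsilon$. Its likelihood is within a factor $e^\epsilon$ of the maximum over all $(\theta,\boldsymbol\Pi)$.

For $k<K$ put $w_k=n_{(k+1)}-n_{(k)}$. The set $\mathcal J=\{k:w_k>0\}$ has at most $J=\min(N,K)$ elements. Let $S_k(\theta)$ index the $K-k$ largest values $x_i(\theta)$. Summation by parts gives
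$$L=\sum_i\big[Nb(x_i)+n_{(1)}s(x_i)\big]+\sum_{k\in\mathcal J}w_kT_k,\qquad T_k=\sum_{i\in S_k}s(x_i),\tag{1}$$
where $n_{(1)}+\sum_kw_k\le N$.

### B. Geometric tools

Three published results are used.

- **Range searching** [9], [10]. Fix $\omega>0$ and let $K\le\mu\le K^2$. Then $K$ weighted points in the plane can be preprocessed in time $O(\mu^{1+\omega})$ so that the weight in any halfplane is returned in time $O(K^{1+\omega}/\sqrt\mu)$.
- **Level construction** [11]. For $K$ lines in general position, the graph of $x_{(k)}(\theta)$ can be constructed in time $O((K+v)\log^2K)$, where $v$ is its number of vertices.
- **Crossing lemma** [12]. A straight-line graph with $K$ vertices and $V\ge4K$ edges has at least $cV^3/K^2$ crossing pairs of edges.

The next lemma is Dey's convex chain argument [13] applied to several levels; see also [14]. A proof is included for completeness.

**Lemma 1.** *If no two of the lines $x_i(\theta)$ are parallel and no three are concurrent, then any $J$ of the sets $S_k(\theta)$ change $O(K^{4/3}J^{2/3})$ times in total.*

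*Proof:* Place a token on each member of each set $S_k(-\infty)$. When line $j$ replaces line $i$ in $S_k$, pass the token to $j$ and draw the segment from $(h_i,\tau_i)$ to $(h_j,\tau_j)$. Here $h_j>h_i$, the slope of the segment is the current $\theta$, and no segment is drawn twice. Each token thus traces a convex chain. Its height $H(\theta)$, the value of its current line, is convex and dominates every line that it visits.

Suppose that segments of two tokens cross at $(h,\tau)$, with slopes $\theta<\theta'$. Then $H(\theta)=h\theta-\tau<H'(\theta)$, where $H'$ is the second token's height. Likewise $H(\theta')>H'(\theta')$. Just before the first zero of $H-H'$ in $(\theta,\theta')$, the tokens sit on two distinct lines that meet at this zero. Charge the crossing to these two lines and two tokens.

Different crossings of the same two chains have disjoint intervals $(\theta,\theta')$, because the slope of the chord joining the crossings separates them. Hence no charge is repeated. A line carries at most $J$ tokens at a time, so there are at most $K^2J^2$ crossings. The crossing lemma finishes the proof. ∎

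## IV. Estimation from Unlabeled Data

### A. Global ML estimation in almost linear time

In this subsection, real arithmetic, rounding, and evaluation of $a,b$ and their derivatives have unit cost.

**Proposition 1.** *Assume (A) and fix $\omega>0$. For all $\mathbf h,\boldsymbol\tau$, all data and all $0<\epsilon\le1$, an $\epsilon$-ML estimate can be computed deterministically in $O((NK/\epsilon)^{1+\omega})$ operations. The value $\max L$ is obtained to within $\epsilon$ at the same cost.*

*Proof:* Rescale so that $\Delta=1$. A log-concave density is Lipschitz and bounded away from zero on $[-X,X]$. Hence $a,b,s$ have Lipschitz derivatives there, and we extend them affinely to $\mathbb R$. Let $M=2^\ell$, and consider the $M+1$ equispaced points of $[-1,1]$.

*Step 1: the grid suffices.* Fix the permutation of a global maximizer. For this permutation the log-likelihood has a $CNK$-Lipschitz derivative in $\theta$. Either the maximizer is an endpoint or this derivative vanishes there. Thus some grid point has $L\ge\max L-CNK/M^2$.

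*Step 2: smooth sums.* For all grid points $\theta$ together, we construct measures $\mu_\theta$ on $M^{-1}\mathbb Z\cap[-X-1,X+1]$ such that
$$\Big|\sum_i\psi(x_i(\theta))-\int\psi\,d\mu_\theta\Big|\le\frac{K(\ell+1)}{M^2}\,\mathrm{Lip}(\psi')\tag{2}$$
for every $\psi$ with a Lipschitz derivative. We use the dyadic recursion of fast Radon transforms [15], with mean-preserving rounding.

Describe a line on an interval by its two endpoint values. To *round* the line, move each value independently to an adjacent point of $M^{-1}\mathbb Z$, with probabilities that preserve its mean. Values already in $M^{-1}\mathbb Z$ stay fixed. Round line $i$ on $[-1,1]$, restrict the result to each half, round again, and continue to depth $\ell$.

For every dyadic interval, store the sum over $i$ of the exact distributions of the rounded lines. No sampling takes place. The table of a child is obtained from that of its parent in constant time per entry.

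All endpoint values stay in $[-X-1,X+1]$. By induction, the two values of a line at depth $j$ differ by at most $2X2^{-j}+2/M$. Each of the $2^j$ tables at depth $j$ therefore has $O(M^22^{-j})$ entries, and the total cost is $O(K+M^2\ell)$.

Let $\mu_\theta$ be the marginal at $\theta$ of a depth-$\ell$ table whose interval has $\theta$ as an endpoint. Along the path to that interval, the value of line $i$ at $\theta$ is a martingale. It starts at $x_i(\theta)$ and has $\ell+1$ increments, each of size at most $1/M$. Its final variance is at most $(\ell+1)/M^2$, so Taylor's formula gives (2).

*Step 3: sums over the largest values.* At $t=x_{(k)}(\theta)$,
$$T_k=(K-k)s(t)+\sum_i\big(s(x_i)-s(t)\big)_+ .\tag{3}$$
The right side is $CK$-Lipschitz in $t$. The condition $x_i(\theta)>t$ says that $(h_i,\tau_i)$ lies in a halfplane. Bisection with $O(\ell)$ halfplane counts therefore finds $t$ within $M^{-2}$ of $x_{(k)}(\theta)$.

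The summand in (3) has a kink, so (2) does not apply to it directly. We separate the kink:
$$(s(x)-s(t))_+=s'(t)(x-t)_++\psi_t(x),$$
$$\psi_t(x)=\big[s(x)-s(t)-s'(t)(x-t)\big]\mathbf 1\{x>t\}.$$
The sum $\sum_i(x_i-t)_+$ is obtained exactly from the halfplane sums of $1$, $h_i$ and $\tau_i$. Since $\mathrm{Lip}(\psi_t')\le C$, the sum of $\psi_t(x_i)$ is covered by (2). Its integral is read from suffix sums of $1$, $x$ and $s(x)$ against $\mu_\theta$, which cost $O(M)$ per grid point to prepare. The first sum in (1) is also covered by (2). Since $\sum_kw_k\le N$, every grid value of $L$ is obtained with error at most $CNK(\ell+1)/M^2$.

*Step 4: cost.* Take $M^2$ to be a sufficiently large constant multiple of $(NK/\epsilon)\log(2NK/\epsilon)$, rounded up to a power of four. The errors in Steps 1 and 3 are then each at most $\epsilon/4$, so the grid point with the largest computed value is $\epsilon$-ML.

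There are $O(JM\ell)$ halfplane queries. With $\mu=JK$, they cost
$$O\big((JK)^{1+\omega}+M\ell\sqrt{JK}\,K^\omega\big).$$
Since $JK\le NK\le M^2$, the claim follows after decreasing $\omega$. ∎

**Algorithm 1: Global ML estimation**

1. Sort the row counts and compute the weights $w_k$.
2. Build the measures $\mu_\theta$ and the range searching structure.
3. At each grid point, evaluate (1) through (2) and (3).
4. Return the best grid point and its sorting permutation.

No concavity of the likelihood is used, so bit flips cause no difficulty. For fixed $\epsilon$, the cost exceeds that of reading the data by an arbitrarily small power of $NK$.

### B. High accuracy

**Proposition 2.** *Let the noise be Gaussian and $N,K\le2^B$. Let $h_i,\tau_i,\Delta,q_0,q_1$ be multiples of $2^{-B}$ of magnitude at most $2^B$. Given the counts, a $2^{-B}$-ML estimate can be computed in $K^{4/3}\min(N,K)^{2/3}B^{O(1)}$ bit operations. The constants are absolute, and (A) is not needed.*

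*Proof:* *Step 1: approximation.* All relevant $x$ satisfy $|x|\le2^{2B+1}$. We split this range into $O(B^2)$ closed intervals. On each, $a$ and $b$ will be within $\epsilon'=2^{-3B-2}$ of polynomials of degree $O(B)$. Since $b(x)=\log(q_1+r\Phi(-x))$, it suffices to treat $a$.

Put $Y=4B$, so that $\Phi(-Y)\le2^{-B}\epsilon'/4$. A constant approximates $a$ on $x\ge Y$. The same is true on $x\le-Y$ if $q_0>0$, because then $q_0\ge2^{-B}$.

Let $|x|\le Y$, and let $z$ be complex with $|z-x|\le1/(8(1+Y))$. Then $|\varphi(z)|\le2\varphi(x)$. The Mills ratio bound $\varphi(x)\le(1+|x|)\Phi(x)$ gives $|g(z)/g(x)-1|\le1/2$. Hence $a(z)-a(x)$ is analytic and bounded by 1 on this disc. Its Taylor polynomial of degree $d$ has error at most $2^{-d}$ on the disc of half the radius, and $O(B^2)$ such discs cover $[-Y,Y]$.

It remains to treat $q_0=0$ and $x=-y\le-Y$. Here $a(-y)=\log(r\varphi(y))+\log R(y)$, where the first term is quadratic and $R(y)=\int_0^\infty e^{-yt-t^2/2}dt$. For $|z-y|\le y/5$,
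$$|R(z)-R(y)|\le\int_0^\infty e^{-yt}(e^{yt/5}-1)\,dt=\frac1{4y}\le\frac{R(y)}2 .$$
The same Taylor argument applies on $O(B)$ geometrically growing intervals.

The coefficients can be computed to $B^{O(1)}$ bits in polynomial time, using the usual power and asymptotic series and the identities $\varphi'=-x\varphi$ and $R'=yR-1$. Round them to a common dyadic precision, and call the approximants $\tilde a,\tilde b$.

*Step 2: sweep.* Break degeneracies by adding a symbolic infinitesimal multiple of $(i,i^2)$ to $(h_i,\tau_i)$. This only resolves ties and does not alter $L$. The vertices of $x_{(k)}$ are the changes of $S_{k-1}$ and $S_k$. By Lemma 1 and level construction, all changes of $S_k$, $k\in\mathcal J$, can be listed in $O(K^{4/3}J^{2/3}\log^2K)$ operations. Add the $O(KB^2)$ amplitudes at which a line reaches an endpoint of an approximation interval, and sort these events.

While sweeping $\theta$, maintain
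$$\tilde L(\theta)=\sum_i\big[m_i\tilde a(x_i(\theta))+(N-m_i)\tilde b(x_i(\theta))\big],\qquad m_i=n_{(1)}+\sum_{k\in\mathcal J:\,i\in S_k}w_k .$$
An event changes at most two summands. Between consecutive event times, $\tilde L$ is a polynomial of degree $O(B)$ with coefficients of $B^{O(1)}$ bits. By (1), it is within $NK\epsilon'\le2^{-B}/4$ of $L$ on the closed interval.

Isolating the real roots of its derivative maximizes this polynomial to within $2^{-B}/2$ in $B^{O(1)}$ bit operations. The best of the resulting candidates is $2^{-B}$-ML. ∎

### C. A matching lower bound

The Orthogonal Vectors problem asks whether two lists of $n$ vectors in $\{0,1\}^d$ contain a pair with $\mathbf u_i^{\rm T}\mathbf v_j=0$. The Orthogonal Vectors Hypothesis (OVH) states that no $\omega>0$ admits an $n^{2-\omega}d^{O(1)}$ algorithm. It follows from the Strong Exponential Time Hypothesis [16].

**Proposition 3.** *Under OVH, the problem in Proposition 2 cannot be solved from the counts in time $K^{2-\omega}B^{O(1)}$ for any $\omega>0$. This holds even if $N=K$, $q_0=q_1=0$, $X=1$ and $\mathbf h$ takes only five values.*

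*Proof:* By padding, let $n$ be odd and $d$ a power of two. Let $I_m=\{-\frac{m-1}2,\dots,\frac{m-1}2\}$, in unit steps. The map $(i,j)\mapsto mi-j$ is a bijection from $I_m^2$ to $I_{m^2}$.

Index both lists by $I_n$ and take $\Delta=n^2/2$. Every amplitude can be written as $\theta=ni-j+e$ with $|e|\le1/2$, and so it selects a pair $(i,j)$. For $G_m(\theta)=\sum_{k\in I_{m^2}}|\theta-k|$, comparison of slopes gives
$$G_n=\theta^2-e^2+|e|+\text{const},\qquad G_{n+1}=\theta^2-e^2+\text{const}.\tag{4}$$

We build two blocks of lines $z(\theta)$. The *vector block* consists of the $4nd$ lines
$$ni-\frac\theta2+\frac{2l\pm(1-u_{il})}{4d},\qquad j+\frac\theta2+\frac{2l\pm(1-v_{jl})}{4d},$$
for $i,j\in I_n$, $1\le l\le d$ and both signs. The *clock block* consists of the lines $(n+1)i-\theta/2$ and $j+\theta/2$ for $i,j\in I_{n+1}$. Its role is to force $e$ close to zero. In each block $|z|\le2n^2$, and the sum of the lines is constant.

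Let $D_v(\theta)$ and $D_c(\theta)$ be the sums of pairwise distances within the two blocks. Then $D_c=G_{n+1}+\text{const}$.

Let $f_{ij}(t)$, where $t=\theta-(ni-j)$, be the sum of the $4d^2$ distances between lines of $\mathbf u_i$ and lines of $\mathbf v_j$. Each distance is $|t+o|$, where the offsets $o$ lie in $[-1/2,1/2]$ and sum to zero. Thus $f_{ij}$ is $4d^2$-Lipschitz and equals $4d^2|t|$ for $|t|\ge1/2$.

At $t=0$, the four distances for coordinates $l\ne l'$ sum to $2|l-l'|/d$. For $l=l'$ they sum to $(1-u_{il}v_{jl})/d$. Hence $f_{ij}(0)=c_d-\mathbf u_i^{\rm T}\mathbf v_j/d$, with $c_d$ depending only on $d$. By (4), for the selected pair,
$$D_v=4d^2(\theta^2-e^2)+f_{ij}(e)+\text{const}.$$

Put $w=16d^5$, $\Lambda=w+4d^2$, $N=K=4nd+2w(n+1)$ and $\beta=\sqrt{2/\pi}$. Let $H$ be a small power of two, and let $\delta$ be a dyadic number within $H^3$ of $\beta NH^2/\Lambda$. The instance is as follows.

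| Group | Lines $x(\theta)$ | Counts |
|---|---|---|
| Padding, up to $K$ rows in total | $-1$ | $0$ |
| Vector block | $\delta z$ | $1,2,\dots,4nd$ |
| Clock block | $\delta(z+4n^2)$ | $4nd+wk$, $1\le k\le2(n+1)$ |
| Two top rows | $H(n^2\pm\theta)$ | $N$ |

For small $H$, both the lines and the counts increase from group to group. Therefore $L$ is the sum of the group contributions.

A row with count $m$ contributes $-N\log2+\beta(2m-N)x+O(Nx^2)$. For a block of size $p$, the sum $\sum_k(2k-p-1)z_{(k)}$ is its sum of pairwise distances. The two blocks thus contribute
$$\beta\delta(D_v+wD_c)+\text{const}+O(N^2\delta^2n^4).$$
Since $a''(0)=-\beta^2$, the top rows contribute $-N\beta^2H^2\theta^2+\text{const}+O(NH^3n^6)$. By the choice of $\delta$, the terms in $\theta^2$ cancel up to the stated precision, and
$$\frac{L(\theta)}{\beta\delta}=\text{const}+f_{ij}(e)-\Lambda e^2+O\big(H(nd)^{O(1)}\big).$$
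Choose $H=(nd)^{-O(1)}$ so that the error is at most $1/(8d)$.

By the Lipschitz bound, $f_{ij}(e)-\Lambda e^2\le f_{ij}(0)+4d^4/\Lambda\le f_{ij}(0)+1/(4d)$. Up to the common constant, an orthogonal pair therefore attains at least $c_d-1/(8d)$. A nonorthogonal pair attains at most $c_d-5/(8d)$.

For $\epsilon\le\beta\delta/(4d)$, every $\epsilon$-ML estimate consequently selects an orthogonal pair if there is one. Since $K=O(nd^5)$ and $B=O(\log(nd))$, the proposed running time would contradict OVH. ∎

Multiplying $N$ and all counts by $\lceil1/\epsilon\rceil$ gives the same lower bound for $1$-ML estimates, with $N$ polynomial in $K$.

### D. Statistical identifiability

Let $\mathbf h\ne\mathbf0$, $\theta_c=\mathbf h^{\rm T}\boldsymbol\tau/\|\mathbf h\|^2$ and $\boldsymbol\tau^\perp=\boldsymbol\tau-\theta_c\mathbf h$. Two distinct amplitudes are *indistinguishable* if they give the same data distribution under suitable permutations. Equivalently, $\mathbf x^\uparrow(\theta)=\mathbf x^\uparrow(\theta')$.

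**Proposition 4.** *Indistinguishable amplitudes satisfy $\theta+\theta'=2\theta_c$, and they exist only if $\mathbf1^{\rm T}\mathbf h=0$. If the multiset $\{(h_i,\tau_i^\perp)\}$ is invariant under $h\mapsto-h$, then every such mirror pair is indistinguishable. Otherwise at most $K-1$ amplitudes belong to an indistinguishable pair.*

*Proof:* Both $\mathbf1^{\rm T}\mathbf x(\theta)$ and
$$\|\mathbf x(\theta)\|^2=\|\mathbf h\|^2(\theta-\theta_c)^2+\|\boldsymbol\tau^\perp\|^2\tag{5}$$
are permutation invariant, which gives the first claim. The amplitudes $\theta_c\pm t$ are indistinguishable exactly when
$$\prod_i(y+\tau_i^\perp-th_i)-\prod_i(y+\tau_i^\perp+th_i)$$
vanishes for all $y$. By unique factorization, it vanishes identically in $(y,t)$ exactly in the symmetric case. Otherwise some coefficient of a power of $y$ is a nonzero odd polynomial in $t$ of degree at most $K$. This polynomial has at most $K-1$ nonzero roots. ∎

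Proposition 3 of [1] is the symmetric case with $\boldsymbol\tau^\perp=\mathbf0$. Identity (5) also underlies the initial points proposed there.

Put $W(\theta)=\|\mathbf x^\uparrow(\theta)-\mathbf x^\uparrow(\theta_0)\|$ and $\theta^*=2\theta_c-\theta_0$. The same two invariants and the Cauchy–Schwarz inequality give
$$W(\theta)\ge\frac{\|\mathbf h\|^2|\theta-\theta_0||\theta-\theta^*|}{2X\sqrt K},\qquad W(\theta)\ge\frac{|\mathbf1^{\rm T}\mathbf h|\,|\theta-\theta_0|}{\sqrt K}.\tag{6}$$

## V. Detection from Unlabeled Data

### A. Detection with unknown $\theta$

The generalized likelihood ratio test (GLRT) compares $\max L-L(0)$ with a threshold. One sort gives $L(0)$, so Proposition 1 computes the statistic to within $\epsilon$ for every design satisfying (A). The resulting decision is that of the exact GLRT unless the statistic is within $\epsilon$ of the threshold.

### B. Permutation matrix recovery with unknown $\theta$

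Let $\boldsymbol\Pi_0$ be uniform. Ties between counts are broken at random, and ties between the $x_i(\theta)$ by a fixed rule.

Let $P_{\rm or}$ be the recovery probability of the oracle that sorts at $\theta_0$. This is a maximum a posteriori rule, so no estimator does better. Let $P_{\rm ML}$ be the recovery probability of any $1$-ML estimate whose amplitude depends on the data only through the sorted counts, as in Algorithm 1.

Define the distance to the mirror side by
$$\rho=\min\{W(\theta):|\theta|\le\Delta,\ (\theta-\theta_c)(\theta_0-\theta_c)\le0\},$$
with $\rho=\infty$ if the set is empty.

Let $\mathcal I=g'^2/(g(1-g))$, and let $A(x,x')$ be the Bhattacharyya coefficient of the Bernoulli laws with means $g(x)$ and $g(x')$. On $[-X,X]$, the quantity $-\log A(x,x')$ lies between two constant multiples of $(x-x')^2$. It equals $(\mathcal I(x)/8+o(1))(x-x')^2$ uniformly as $x'-x\to0$. In particular, the count distributions for vectors $\mathbf x,\mathbf x'$ have total variation distance at most $C\sqrt N\|\mathbf x-\mathbf x'\|$.

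**Proposition 5.** *Assume (A), $\|\mathbf h\|^2\ge\kappa K$ and $|\theta_0-\theta_c|\ge\kappa$ for some $\kappa>0$. For all $N\ge1$ and $K\ge2$,*
$$0\le P_{\rm or}-P_{\rm ML}\le\frac{C\log^2K}{\sqrt K}+Ce^{-cN\rho^2},$$
*where the constants may also depend on $\kappa$ and $\Delta$.*

*Proof:* We may assume that $K$ is large. Number the rows in the oracle's order. Break ties by setting $y_i=n_i+U_i$, with $U_i$ i.i.d. uniform on $(0,1)$. Then $P_{\rm or}=\Pr(E)$, where $E=\{y_1<\dots<y_K\}$.

*Step 1: localization.* We use a likelihood ratio argument in the style of [17]. Let $Z(\theta)$ be the likelihood ratio of the labeled model with vector $\mathbf x^\uparrow(\theta)$ against the true labeled model. On $E$ we have $\log Z(\theta)=L(\theta)-L(\theta_0)$, and therefore $Z(\hat\theta)\ge1/e$.

The function $Z$ is continuous and piecewise continuously differentiable. It satisfies
$${\rm E}Z=1,\qquad{\rm E}Z^{1/2}\le e^{-2cNW^2},\qquad{\rm E}\big[Z\,((\log Z)')^2\big]\le CNK,$$
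the last quantity being a Fisher information. The Cauchy–Schwarz inequality gives ${\rm E}Z^{3/4}\le e^{-cNW^2}$ and ${\rm E}|(Z^{3/4})'|\le C\sqrt{NK}e^{-cNW^2}$.

On an interval $I$, bound the supremum of $Z^{3/4}$ by an endpoint value plus its total variation. Markov's inequality yields
$$\Pr(E,\hat\theta\in I)\le C\sup_Ie^{-cNW^2}+C\sqrt{NK}\int_Ie^{-cNW^2}d\theta .$$
By (6), $W^2\ge cK(\theta-\theta_0)^2$ on the side of $\theta_c$ that contains $\theta_0$. On the other side, $W^2\ge\rho^2/2+cK(\theta-\theta^*)^2$. With $\delta=C\sqrt{\log K/(NK)}$, we obtain
$$\Pr(E,|\hat\theta-\theta_0|>\delta)\le C/K+Ce^{-cN\rho^2}.\tag{7}$$

*Step 2: nearly tied rows.* Call the gap $x_{i+1}(\theta_0)-x_i(\theta_0)$ *small* if it is at most $2\delta\max_j|h_j|$. Let $m$ be the number of small gaps. They join the rows into clusters. For $|\theta-\theta_0|\le\delta$, the order at $\theta$ differs from the oracle's order only within clusters.

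Across a small gap, $\Pr(y_i<y_{i+1})\le1/2+C\sqrt N\delta\le2/3$. If $m\ge6\log K$, then at least $m/2$ small gaps involve disjoint pairs of rows. In that case $P_{\rm or}\le(2/3)^{m/2}\le1/K$, and the claim holds.

Otherwise, replace each $x_i(\theta_0)$ by the first value of its cluster, and call the resulting law $Q$. At most $m$ coordinates move, each by at most $Cm\delta$. The total variation distance from the true law is thus at most
$$C\sqrt N\,m^{3/2}\delta\le C\log^2K/\sqrt K .$$

Under $Q$, the law of $\mathbf y$ is invariant under permutations $\sigma$ within clusters, and these permutations leave $\hat\theta$ unchanged. Let $\Theta_\sigma$ be the set of amplitudes within $\delta$ of $\theta_0$ whose order is $\sigma$. Then
$$Q(\mathbf y\text{ has order }\sigma,\ \hat\theta\in\Theta_\sigma)=Q(E,\ \hat\theta\in\Theta_\sigma).$$
The events on the left are disjoint, and each implies correct recovery. Sum over $\sigma$, return to the true law on both sides, and apply (7). ∎

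The condition $N\rho^2\to\infty$ cannot be dropped. Suppose that $N\rho^2$ stays bounded as $K\to\infty$, and let $\theta'$ attain $\rho$. Its order differs from that of $\theta_0$, since otherwise $\rho\ge\kappa^{3/2}\sqrt K$. There are then two parameter pairs with different permutations whose data laws have Bhattacharyya coefficient at least $e^{-CN\rho^2}$. No estimator succeeds with probability tending to one under both.

### C. Sharp recovery thresholds

**Proposition 6.** *Assume (A), write $x_i=x_i(\theta_0)$, and let $K\to\infty$.*

*(a) Let the $x_i$ be equispaced over a fixed interval $I$ of length $D>0$, and put*
$$N^*=\frac{4K^2\log K}{D^2\min_I\mathcal I}.$$
*For fixed $0<\gamma<1$, $P_{\rm or}\to1$ if $N\ge(1+\gamma)N^*$, and $P_{\rm or}\to0$ if $N\le(1-\gamma)N^*$.*

*(b) Let the $x_i$ be i.i.d. with a bounded density $\nu$. If $K^2/\sqrt N\to t\in[0,\infty]$, then*
$${\rm E}P_{\rm or}\to e^{-\lambda t},\qquad\lambda=\frac1{\sqrt\pi}\int\frac{\nu(x)^2}{\sqrt{\mathcal I(x)}}\,dx .$$

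*Proof:* The probability $P_{\rm or}$ is nondecreasing in $N$, since an estimator may discard columns.

(a) The Bhattacharyya bound for exchanging two rows gives
$$\Pr(n_i\ge n_{i+1})\le A(x_i,x_{i+1})^{2N}=e^{-(1+o(1))N\mathcal I(x_i)D^2/(4K^2)}.$$
A union bound proves the first claim.

For the second, take $N=\lfloor(1-\gamma)N^*\rfloor$. The Berry–Esseen theorem gives
$$\Pr(n_i>n_{i+1})\ge\Phi(-z_i)-C/\sqrt N,\qquad z_i^2=(1+o(1))\frac{N\mathcal I(x_i)D^2}{2K^2}.$$
For large $K$, this is at least $K^{-1+\gamma/2}$ whenever $x_i$ is in a small fixed neighborhood of a minimizer of $\mathcal I$ on $I$. That neighborhood contains at least $cK$ disjoint adjacent pairs. By independence, $P_{\rm or}\le\exp(-cK^{\gamma/2})$.

(b) By monotonicity it suffices to treat $t<\infty$. Let $\xi_{ij}$ indicate the event $(x_i-x_j)(y_i-y_j)<0$. Recovery means that all $\xi_{ij}$ vanish.

Hoeffding's inequality gives ${\rm E}[\xi_{ij}\mid\mathbf x]\le e^{-cN(x_i-x_j)^2}$. For $x_j=x_i+u/\sqrt N$, the central limit theorem shows that this conditional mean tends to $\Phi(-|u|\sqrt{\mathcal I(x_i)/2})$. Dominated convergence and continuity of translation in $L^1$ yield $\sqrt N\,{\rm E}\xi_{12}\to2\lambda$. Hence the expected number of inversions tends to $\lambda t$.

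Bounding a joint conditional probability by the geometric mean of its marginals gives ${\rm E}\xi_{12}\xi_{13}\le C/N$. Each $\xi_{ij}$ is independent of the family of indicators that share no index with it. The Chen–Stein bound [18] therefore gives
$$\Big|\Pr\Big(\sum_{i<j}\xi_{ij}=0\Big)-e^{-\binom K2{\rm E}\xi_{12}}\Big|\le CK^3\big[({\rm E}\xi_{12})^2+{\rm E}\xi_{12}\xi_{13}\big]=O(K^3/N)\to0.\quad∎$$

By Proposition 5 and (6), these limits also hold for $P_{\rm ML}$ in the following settings.

- **Ramp signals.** Let $\mathbf h$ be a ramp with fixed endpoints and nonzero mean, with $\boldsymbol\tau=\theta_c\mathbf h$ and fixed $\theta_0\ne\theta_c$. Then $\rho\ge c\sqrt K$.
- **Random signals.** In (b), let $(h_i,\tau_i)$ be i.i.d. and satisfy (A), with ${\rm E}h_1^2>0$ and $\theta_0\ne{\rm E}[h_1\tau_1]/{\rm E}h_1^2$. The hypotheses of Proposition 5 hold with probability tending to one. For $t<\infty$, the central limit theorem gives $N\rho^2\ge\kappa^2N(\mathbf1^{\rm T}\mathbf h)^2/K\to\infty$ in probability. For $t=\infty$, it suffices that $P_{\rm ML}\le P_{\rm or}$.

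## VI. Numerical Examples

We evaluate the formulas for two settings of [1], with Gaussian noise, $q_0=q_1=0$ and $\theta_0=1.5$. No simulation is involved.

For the ramp from $-0.8$ to $1$ with $\boldsymbol\tau=0.5\mathbf h$, we have $D=1.8$ and $\min\mathcal I=\mathcal I(1)\approx0.439$. The asymptotic threshold is $N^*\approx2.81K^2\log K$, whether or not $\theta$ is known. The approximation in [1] gives the constant $10.5$, or $4.43$ after numerical fitting.

For the randomly sampled sinusoid with independent uniform thresholds, $\nu$ is bounded and $\theta_c\to0$. Recovery with probability tending to one therefore holds exactly when $N/K^4\to\infty$, again for known or unknown $\theta$. The fitted prediction in [1] is of order $K^{4.46}\log K$.

## VII. Conclusion

Efficient joint ML estimation from unlabeled binary samples requires no relation between the signal shape and the thresholds. At fixed likelihood accuracy, the global optimum is computable in time almost linear in the data. For Gaussian noise, high accuracy costs at most quadratic time in $K$ from the counts, and this exponent is optimal under OVH. Away from the mirror ambiguity and its center $\theta_c$, ignorance of the amplitude costs asymptotically nothing in recovery probability. The optimal high-accuracy running time for $N\ll K$ is not determined here.
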